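# What the incomplete cases add in a partially linear model with errors independent of the response indicator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the partially linear model of Xue and Xue (2011), in which responses are missing at random and the error is also marginally independent of the response indicator. Under smoothness, positivity and moment conditions, and with bounded covariates, we show that records without a response can be informative about the regression coefficients. This contrasts with the known efficiency of complete-case analysis in the usual models. We find the efficiency bounds for the coefficients and the response mean when the conditional error densities are smooth, comparable and of finite Fisher information. An empirical likelihood ratio attains these bounds and is asymptotically chi-squared throughout the model. When the error happens to be independent of the covariates, the gain for the coefficients has rank at most one, vanishes for normal errors, and can be arbitrarily large. If the error density also has a jump, and the response rate is constant in the nonparametric covariate, the interval in the informative direction has length $O_P(n^{-3/5}\log n)$. Uniformly valid complete-case intervals cannot improve on $n^{-1/2}$. We also give a counterexample to the chi-squared limit stated by Xue and Xue for their imputed ratio.

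## 1. Introduction

A subject who leaves a study usually leaves covariates behind. Imputation methods keep such records in the analysis, in the hope that they improve precision. We ask how much they can contribute.

Let $Z=(X,T)$ take values in $[-1,1]^d\times[0,1]$, and let $\delta$ indicate that the response $Y$ is recorded. We observe $n$ independent copies of $O=(Z,\delta,\delta Y)$. Xue and Xue [22] assume that

$$Y=\mu(Z)+\varepsilon,\qquad \mu(Z)=X^T\beta+g(T),\qquad E(\varepsilon\mid Z)=0,\tag{1.1}$$

$$\delta\perp Y\mid Z,\qquad \delta\perp\varepsilon .\tag{1.2}$$

The parameters of interest are $\beta$ and $\theta=EY$. The first part of (1.2) is the missing at random (MAR) assumption. The second, stated just after their equation (1.1), says that respondents and nonrespondents have the same error distribution. It allows heteroscedasticity. For example, it holds when the covariates that drive nonresponse are independent of those that drive the error law, and one need not know which covariates these are.

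Xue and Xue argue that imputation uses information about $\beta$ that a complete-case analysis loses. Later work points the other way. Koul, Müller and Schick [8] proved that complete cases suffice for efficiency when $\varepsilon$ is assumed independent of $Z$. Müller and Van Keilegom [10] treated parametric conditional constraints. Müller and Schick [9] proved a general version, for models in which the conditional law of the response and the law of the covariates share no parameters.

These results do not cover (1.2), because marginal independence ties the conditional error law to the covariate law of the nonrespondents. To our knowledge, the information in this restriction has not been studied.

Independence of an error and an instrument is exploited in [14,16], and invariance of an error law across environments in [13]. In those settings responses are seen in every group. Here one group has no responses at all.

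We obtain the following results under conditions (C1)–(C5) of Appendix A, which require smoothness, positivity and four moments.

1. We construct empirical likelihood intervals for $\theta$ and for linear combinations of $\beta$, valid uniformly over the model. They are asymptotically shortest under a further density condition (C6). For $\beta$ they can beat every uniformly valid complete-case interval by an arbitrarily large factor.
2. At laws with independent errors whose density has a jump, the incomplete cases can improve the rate of convergence. Theorem 5 gives the design conditions.
3. The imputed ratio of [22] does not deliver this gain in general. It can diverge at the true parameter.

The construction uses augmented weighting [15], a growing number of moment restrictions [11], sample splitting [17], and orthogonal estimating functions within empirical likelihood [2]. It is well known that density jumps give fast rates in parametric regression [4]. In our model a jump cannot improve the rate without the incomplete cases.

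Section 2 derives the bounds, and Section 3 studies the empirical likelihood ratios. Section 4 treats discontinuous densities. Sections 5 and 6 contain examples and concluding remarks. Conditions and proofs are in Appendix A.

## 2. Information in the incomplete cases

Let $\mathcal M$ be the set of laws satisfying (1.1), (1.2) and (C1)–(C5). A *bounded class* is a subset on which the constants in these conditions are common. Confidence sets are *honest* if their minimal coverage over each bounded class has lower limit at least $1-\alpha$.

### 2.1. Auxiliary random variables

Write $p(z)=E(\delta\mid Z=z)$, $q(t)=E(\delta\mid T=t)$, $\pi=E\delta$ and $\sigma^2(z)=E(\varepsilon^2\mid Z=z)$. Put

$$u(z)=x-E(X\mid T=t,\delta=1),\qquad A=E(\delta uu^T),\qquad \bar u=Eu(Z),\qquad w=\frac1p-\frac1\pi .$$

For functions of $z$, let $\langle a,b\rangle=E\{\delta a(Z)b(Z)\}$, with norm $\|\cdot\|$. Let $H$ be the space of square integrable functions $x^Tc+\gamma(t)$. The projection onto $H$ is

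$$\Pi a=E\{a(Z)\mid T=t,\delta=1\}+u^TA^{-1}\langle u,a\rangle .\tag{2.1}$$

Note that $\langle w,a\rangle=Ea(Z)-E\{a(Z)\mid\delta=1\}$. Under MAR, therefore, $\delta\perp\varepsilon$ is equivalent to

$$E\{\delta w(Z)\psi(\varepsilon)\}=0\quad\text{for all bounded }\psi.\tag{2.2}$$

Only observed errors enter (2.2), but the incomplete cases are needed to learn $w$.

We treat both parameters by considering $\tau=v^T\beta+v_0\theta$, with fixed $(v,v_0)\ne0$. For $b=x^Tc+\gamma(t)$ put $\chi(b)=v^Tc+v_0Eb(Z)$. Then $\chi(b)=\langle\rho,b\rangle$ on $H$, where

$$\rho=(v+v_0\bar u)^TA^{-1}u+v_0/q.\tag{2.3}$$

Let $\Psi$ be the space of real trigonometric polynomials with rational frequencies. Write $m_\psi(z)=E\{\psi(\varepsilon)\mid Z=z\}$ and $\nu_\psi=E\psi(\varepsilon)$. For $a\in L^2$ and $\psi\in\Psi$, define

$$U_0=\delta\rho(Z)\varepsilon+v_0\{\mu(Z)-\theta\},\qquad G_a=\delta(a-\Pi a)(Z)\,\varepsilon,$$

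$$V_\psi=\delta w(Z)\{\psi(\varepsilon)-m_\psi(Z)-m_{\psi'}(Z)\varepsilon\}+(1-\delta/\pi)\{m_\psi(Z)-\nu_\psi\}.\tag{2.4}$$

All three have mean zero. The first is the least squares influence function, and the $G_a$ account for heteroscedasticity. The $V_\psi$ express (2.2), corrected so that estimating $\mu$ and $p$ has no first-order effect.

### 2.2. Efficiency bounds

Let $\varphi_0$ be the residual of $U_0$ after projection onto $\{G_a\}$. Let $\varphi_*$ be its residual after projection onto the closed span $\mathcal N$ of all $G_a$ and $V_\psi$. Put

$$\Sigma_0=E\varphi_0^2,\qquad \Sigma_*=E\varphi_*^2\le\Sigma_0 .$$

The first residual is explicit:

$$\varphi_0=\delta b_0(Z)\varepsilon/\sigma^2(Z)+v_0\{\mu(Z)-\theta\},\tag{2.5}$$

where $b_0\in H$ solves $\langle b_0/\sigma^2,b\rangle=\chi(b)$ for all $b\in H$. Indeed, (2.5) is orthogonal to every $G_a$ and differs from $U_0$ by one of them. For $v_0=0$, the positive number $\Sigma_0$ is Chamberlain's bound [3] for the complete cases.

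**Theorem 1.** *Let $P\in\mathcal M$, and let $C_n$ be honest intervals for $\tau$ whose lengths satisfy $P(\sqrt n|C_n|\le l)\to1$.*

*(i) If $p$ is constant or (C6) holds, then $l\ge2z_{1-\alpha/2}\Sigma_*^{1/2}$.*

*(ii) If $v_0=0$ and $C_n$ depends only on $(\delta_i,\delta_iZ_i,\delta_iY_i)_{i\le n}$, then $l\ge2z_{1-\alpha/2}\Sigma_0^{1/2}$.*

The next result measures the difference between the two bounds. Let $I\in(0,\infty]$ be the Fisher information for location of the law of $\varepsilon$.

**Theorem 2.** *Let $P\in\mathcal M$.*

*(i) For $v_0=0$, we have $\Sigma_*=\Sigma_0$ if and only if*

$$E\Big[\{p(Z)-\pi\}\,b_0(Z)\Big\{\frac{\varepsilon\psi(\varepsilon)}{\sigma^2(Z)}-\psi'(\varepsilon)\Big\}\Big]=0\quad\text{for all }\psi\in\Psi.\tag{2.6}$$

*In particular, equality holds if $p$ is constant or $\varepsilon$ is conditionally normal.*

*(ii) Suppose that $\varepsilon\perp Z$ under $P$ and that $p$ is not constant. With $\Delta=I\sigma^2-1\in[0,\infty]$,*

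$$\Sigma_*=\Sigma_0-\frac{\sigma^2\langle\rho,w\rangle^2}{\|\Pi w\|^2+\|w\|^2/\Delta},\tag{2.7}$$

*where the fraction is zero if $\Delta=0$ or $\Pi w=0$. Here*

$$\|w\|^2=E(1/p)-1/\pi,\qquad \|\Pi w\|^2=E(1/q)-1/\pi+\bar u^TA^{-1}\bar u.$$

For $\beta$, formula (2.7) corresponds to the covariance matrix

$$\sigma^2\Big\{A^{-1}-\frac{A^{-1}\bar u\bar u^TA^{-1}}{\|\Pi w\|^2+\|w\|^2/\Delta}\Big\}.$$

The reduction has rank one exactly when the error is not normal and $\bar u\neq0$. For $\theta$, the formula becomes

$$\Sigma_*=\operatorname{var}\mu(Z)+\frac{\sigma^2}{\pi}+\frac{\sigma^2}{\|\Pi w\|^{-2}+\Delta\|w\|^{-2}} .$$

The last term is the price of selective nonresponse. It equals $\sigma^2\|w\|^2$ for the estimator of [22], and $\sigma^2\|\Pi w\|^2$ in the bound $\Sigma_0$ that ignores (2.2); compare [21]. In the present model it tends to zero as $\Delta\to\infty$.

**Remark 1.** In Theorem 2(ii), independence of $\varepsilon$ and $Z$ is a property of the true law. The intervals must remain valid when it fails. The smaller covariance $(IA)^{-1}$ in [8] is obtained by assuming that independence.

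## 3. Empirical likelihood for the coefficients and the response mean

### 3.1. Empirical likelihood with imputed values

Let $\hat R_{\rm I}(\beta)$ and $\hat\beta_{\rm I}$ be the imputed ratio and estimator of [22, Section 2.2]. They centre $X$ among respondents and then reweight to the whole population. After reweighting, the centred covariate has conditional mean $E(u\mid T)$. If this is not zero, the smoothing bias of $g$ can enter at first order. It is never identically zero when $\bar u\ne0$, which is when Theorem 2(ii) offers a gain for $\beta$.

**Theorem 3.** *Let $d=1$ and let $Z$ be uniform. Let $\varepsilon$ be independent of $(Z,\delta)$, with mean zero, positive variance and a finite fourth moment. Let $\zeta\not\equiv0$ be smooth, with compact support in $(0,1)$ and $|\zeta|\le1/4$. Set*

$$p(x,t)=\tfrac12+x\zeta(t),\qquad g=\zeta .$$

*Use kernels allowed in [22], with both bandwidths equal to $n^{-1/5}$. Then $\hat R_{\rm I}(\beta)\to\infty$ in probability, and $n^{2/5}(\hat\beta_{\rm I}-\beta)$ converges in probability to a nonzero constant.*

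This example satisfies conditions (C1)–(C10) of [22], with $r=2$, $M_n=\log n$, and derivatives taken on the support. Theorems 3 and 4 of that paper therefore need additional hypotheses.

### 3.2. Efficient empirical likelihood

List the monomials $a_1,a_2,\ldots$ in $z$ by increasing degree. List the functions $\cos(y\,\cdot)$ and $\sin(y\,\cdot)$, for positive rational $y$, as $\psi_1,\psi_2,\ldots$, with the $j$th frequency at most $j$. Put $\kappa=\lceil\sqrt{\log n}\rceil$ and

$$W=(G_{a_1},\ldots,G_{a_\kappa},V_{\psi_1},\ldots,V_{\psi_\kappa})^T .$$

Regression on $T$ will mean piecewise linear least squares on $\lceil n^{1/5}\rceil$ equal intervals, so the baseline is not undersmoothed. Regression on $Z$ will mean piecewise polynomial least squares of degree $r-1$, with $\lceil n^{1/(2r+d+1)}\rceil$ intervals on each axis. Here $r$ is the smoothness in (C2).

Split the sample into halves, and compute the following on each half.

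- From all cases, estimate $p$ and $q$ by regression and $\pi$ by an average.
- From the complete cases, regress $X$ and $Y$ on $T$. Obtain $\hat\beta$ by least squares on the residuals, and $\hat g$ by regressing $Y-X^T\hat\beta$ on $T$. This gives $\hat\mu$ and $\hat\varepsilon=Y-\hat\mu(Z)$.
- From the complete cases, regress $\psi_j(\hat\varepsilon)$ and $\psi_j'(\hat\varepsilon)$ on $Z$, and average $\psi_j(\hat\varepsilon)$. This estimates $m_{\psi_j}$, $m_{\psi_j'}$ and $\nu_{\psi_j}$.
- Estimate $\Pi a_j$ and $\rho$ by substituting regressions on $T$ and sample averages in (2.1) and (2.3).

For observation $i$, use the estimates from the other half to form the plug-in version $\hat W_i$ of $W_i$, and

$$\hat Y_i^0=v^T\hat\beta+v_0\hat\mu(Z_i)+\delta_i\hat\rho(Z_i)\hat\varepsilon_i .$$

Let $S_{WW}$ be the sample covariance matrix of the $\hat W_i$, and $S_{W0}$ their sample covariance with the $\hat Y_i^0$. Define

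$$\hat c=(S_{WW}+\kappa^{-1}{\rm Id})^{-1}S_{W0},\qquad \hat Y_i=\hat Y_i^0-\hat c^T\hat W_i,\qquad \hat\tau=\frac1n\sum_{i=1}^n\hat Y_i,$$

$$\hat l(\tau)=-2\max\Big\{\sum_i\log(np_i):p_i\ge0,\ \sum_ip_i=1,\ \sum_ip_i\hat Y_i=\tau\Big\}.$$

**Theorem 4.** *At the true parameter, $\hat l(\tau)\xrightarrow{D}\chi_1^2$, uniformly over every bounded class. Hence the interval $C_n=\{\tilde\tau:\hat l(\tilde\tau)\le\chi_1^2(1-\alpha)\}$ is honest. For each $P\in\mathcal M$,*

$$\sqrt n(\hat\tau-\tau)=\frac1{\sqrt n}\sum_{i=1}^n\varphi_*(O_i)+o_P(1),\qquad \sqrt n\,|C_n|\xrightarrow{P}2z_{1-\alpha/2}\Sigma_*^{1/2}.$$

Thus the bound of Theorem 1(i) is attained. The chi-squared limit does not require an error density, and it holds even when $\Sigma_*=0$.

## 4. Error densities with a jump

For irregular errors we use (2.2) directly. Compute $\hat\mu$ and $\hat w=1/\hat p-1/\hat\pi$ from the whole sample, and put $\omega_n=n^{-2/5}(\log n)^2$. Let $\mathcal R_n$ consist of the functions $\tilde\mu=x^T\tilde\beta+\tilde g(t)$ such that

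$$\|\tilde\mu-\hat\mu\|_\infty\le\omega_n,\qquad\|\tilde g''\|_\infty\le\log n,$$

and, for every interval $J$,

$$\Big|\sum_i\delta_i\hat w(Z_i)1\{Y_i-\tilde\mu(Z_i)\in J\}\Big|\le n^{-1/4}N+N^{1/2}\log n+(\log n)^2,\tag{4.1}$$

where $N=\sum_i\delta_i1\{Y_i-\tilde\mu(Z_i)\in J\}$. Write $\operatorname{osc}b=\max b-\min b$.

**Theorem 5.** *We have $P(\mu\in\mathcal R_n)\to1$, uniformly over every bounded class. Now let $P\in\mathcal M$ be such that $\varepsilon\perp Z$. Suppose that the density of $\varepsilon$ has a jump at a point $e_0$ and is Lipschitz on each side near $e_0$.*

*(i) If $q$ is constant, then*

$$\sup_{\tilde\mu\in\mathcal R_n}|\bar u^T(\tilde\beta-\beta)|=O_P(n^{-3/5}\log n).$$

*(ii) Consider the submodel in which $g$ is a polynomial of at most a given degree, and let $H_0$ be the corresponding space of regression functions. If no nonconstant $b\in H_0$ has $b(Z)\perp\delta$, then*

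$$\sup_{\tilde\mu\in\mathcal R_n\cap H_0}\operatorname{osc}(\tilde\mu-\mu)=O_P\{n^{-1}(\log n)^2\},$$

*and the same rate holds for the whole vector $\tilde\beta-\beta$. If such a $b$ exists, no region that is honest in the submodel has diameter $o_P(n^{-1/2})$ in the seminorm $\operatorname{osc}$. No honest complete-case region has such a diameter in either case.*

When $d=1$ and $\bar u\ne0$, part (i) gives an honest interval for $\beta$ of length $O_P(n^{-3/5}\log n)$. By Theorem 1(ii), no honest complete-case interval has length $o_P(n^{-1/2})$.

## 5. Examples

The numbers below come from the formulas of Section 2. We report no simulations.

### 5.1. One-dimensional case

Let $Z$ be uniform, $p=1/2+x/4$ and $\varepsilon\perp Z$. Then $q=1/2$, $\bar u=-1/6$, $\|\Pi w\|^2=2/11$ and $\|w\|^2=2\log3-2$. For $\beta$,

$$\Sigma_0/\Sigma_*=1+\Delta\|\Pi w\|^2/\|w\|^2\approx1+0.922\,\Delta .$$

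| Centred error law | Normal | $t_5$ | Laplace | Gamma, shape 3 | Uniform |
|---|---|---|---|---|---|
| $\Delta$ | 0 | 0.25 | 1 | 2 | $\infty$ |
| $\Sigma_0/\Sigma_*$ | 1 | 1.23 | 1.92 | 2.84 | $\infty$ |

Gamma errors of shape $k>2$ have $\Delta=2/(k-2)$, so the ratio is unbounded even under (C6). Theorem 5(i) applies to uniform errors.

If $p=1/2+cx$, the ratio tends to $1+\Delta$ as $c\to0$, but equals 1 at $c=0$. Arbitrarily weak selection thus keeps the gain in the limit.

The gain is not confined to independent errors. Keep $p=1/2+x/4$ and let $\varepsilon=\sigma(T)\varepsilon_0$, with $\sigma$ smooth and positive. Let $\varepsilon_0$ be standardized, independent of $(Z,\delta)$, and have all moments. Then $b_0$ is proportional to $u$. For $\psi=\sin(y\,\cdot)$, the left side of (2.6) is a nonzero multiple of $y^3(E\varepsilon_0^4-3)+o(y^3)$. Hence $\Sigma_*<\Sigma_0$ whenever $E\varepsilon_0^4\ne3$.

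### 5.2. Higher-dimensional case

Let $Z$ be uniform, let $g$ be an unknown constant, and let $p=1/2+x^Tx/(4d)$. Here $\bar u=0$. However, $\operatorname{cov}\{\delta,(c^TX)^2\}>0$ for every $c\ne0$. With independent uniform errors, Theorem 5(ii) gives the rate $n^{-1}(\log n)^2$ for all $d$ coefficients.

## 6. Concluding remarks

In the model of [22], incomplete cases can improve inference on $\beta$. They identify the weight $w$ under which the observed errors must balance, and Theorems 1, 2 and 4 measure and recover the resulting information.

The gain rests on the marginal independence in (1.2). If only MAR holds, $V_\psi$ need not have mean zero and $\hat\tau$ can be inconsistent. We have not shown that the exponent $3/5$ in Theorem 5(i) is optimal.

## Appendix A

Positive constants $c$ and $C$ may change between appearances. Fix an integer $r>(d+1)/2$.

- **(C1)** The density of $Z$ is Lipschitz and bounded away from zero on $[-1,1]^d\times[0,1]$.
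- **(C2)** $\|p\|_{C^r}\le C$ and $p\ge c$.
- **(C3)** $|\beta|+\|g\|_{C^2}\le C$.
- **(C4)** $\sigma^2(z)\ge c$ and $E(\varepsilon^4\mid Z=z)\le C$.
- **(C5)** For $j=0,1$ and real $y$, the function $z\mapsto E\{\varepsilon^j\exp(iy\varepsilon)\mid Z=z\}$ has $C^r$ norm at most $C\exp(C|y|)$.
- **(C6)** The error has conditional density $f(e\mid z)$ and marginal density $f(e)$. The ratio $f(e\mid z)/f(e)$ is bounded away from zero and has bounded $C^r$ norm in $z$, uniformly on $\{f>0\}$. Each $f(\cdot\mid z)$ is absolutely continuous, with Fisher information bounded in $z$.

**Remark 2.** If $\varepsilon\perp Z$, then (C5) is automatic and (C6) reduces to $I<\infty$. Condition (C6) is used only in Theorem 1(i).

**Lemma 1.** *Regress a variable $R$ on $T$ or $Z$, of dimension $D$, using all cases or the complete cases. Use polynomials of fixed degree at least $j-1$ on cells of side of order $h$, where $h^{-D}\le n^{1/2-c}$. Suppose that the regression function has $C^j$ norm (Lipschitz norm if $j=1$) at most $M$, and that the conditional fourth moment of $R$ is at most $M^4$. Under (C1) and (C2), outside an event of probability $O(n^{-c})$, the smoothing weights have absolute sum at most $C$ and the uniform error is at most*

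$$CM\{h^j+(nh^D)^{-1/2}\log n\}.$$

**Proof.** Rescale each cell to the unit cube and put $n_h=nh^D$. By Bernstein's inequality, the count and all eigenvalues of the Gram matrix in a cell are of order $n_h$, except with probability $C\exp(-cn_h)$. This bounds the weights, and Taylor's theorem bounds the bias.

The Fuk–Nagaev inequality [6] states that independent centred variables $\eta_i$ satisfy

$$P\Big(\Big|\sum\eta_i\Big|>x\Big)\le2\exp\Big(-cx^2\Big/\sum E\eta_i^2\Big)+Cx^{-4}\sum E\eta_i^4 .$$

Hence each noise sum in the normal equations exceeds $Mn_h^{1/2}\log n$ with probability $O(1/n_h)$. A union bound over cells gives $O(h^{-2D}/n)$. □

**Lemma 2.** *The following bounds hold in the supremum norm, uniformly over a bounded class and over $j\le\kappa$.*

*(a) $\hat\mu-\mu=O_P(n^{-2/5}\log n)$.*

*(b) The errors in estimating $\rho$ and $\Pi a_j$ are $O_P(n^{-1/6})$.*

*(c) The errors in estimating $p,\pi,m_{\psi_j},m_{\psi_j'}$ and $\nu_{\psi_j}$ are $O_P(n^{-1/4-c})$.*

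**Proof.** By (C1) and (C2), the eigenvalues of $A$ are bounded away from zero. Also, $q$, $E(X\mid T,\delta=1)$ and $E(a_j\mid T,\delta=1)$ are Lipschitz with norm $O(\kappa)$. Lemma 1 and Chebyshev's inequality give (b).

Let $\mathsf P$ be the projection matrix of the complete-case regression on $T$, and put $\tilde X=({\rm Id}-\mathsf P)X$. In matrix notation,

$$\hat\beta-\beta=(\tilde X^T\tilde X)^{-1}\tilde X^T\{({\rm Id}-\mathsf P)g+\varepsilon\}.$$

The term in $g$ is $O_P(n^{-2/5})$ by (C3), and the term in $\varepsilon$ is $O_P(n^{-1/2})$. Lemma 1, applied to $Y-X^T\beta$, now gives (a).

For (c), apply Lemma 1 to $\delta$, $\psi_j(\varepsilon)$ and $\psi_j'(\varepsilon)$. We have $r/(2r+d+1)>1/4$, and (C5) permits $M=C\kappa\exp(C\kappa)=n^{o(1)}$. Replacing $\varepsilon$ by $\hat\varepsilon$ changes each fit or average by at most $C\kappa^2\|\hat\mu-\mu\|_\infty$. Finally, $\nu_\psi=E\{\psi(\varepsilon)\mid\delta=1\}$ by (1.2), so Chebyshev's inequality handles the averages. □

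### Proof of Theorem 1

*Step 1: reduction to paths.* Suppose that $P_\xi$, with $P_0=P$, lies in a bounded class for small $|\xi|$. Suppose also that it is differentiable in quadratic mean with score $S\ne0$, and that $\tau(P_\xi)$ has derivative $\dot\tau$ at zero.

By contiguity and honesty, for each fixed $x$ the midpoint of $C_n$ is within $l/(2\sqrt n)$ of $\tau(P_{x/\sqrt n})$ with $P_{x/\sqrt n}$-probability at least $1-\alpha-o(1)$. Apply the local asymptotic minimax theorem [19, Theorem 8.11] with loss $1(|\cdot|>l/2)$. It gives $P\{|N(0,\dot\tau^2/ES^2)|>l/2\}\le\alpha$, that is,

$$l\ge2z_{1-\alpha/2}|\dot\tau|/(ES^2)^{1/2}.\tag{A.1}$$

Since $E(U_0\varphi_*)=\Sigma_*$, it suffices to find paths with $\dot\tau=E(U_0S)$ whose scores approach $\varphi_*$ in $L^2$.

Say that $k(z,e)$ has *moments $(0,b)$* if $E(k\mid Z)=0$ and $E(\varepsilon k\mid Z)=b(Z)$. Let $\mathcal K$ be the span of the products $a(z)\psi(e)$ with $a\in C^r$ and $\psi\in\Psi$. It is dense in $L^2(Z,\varepsilon)$.

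By (C4), $E\{\varepsilon\sin(y_0\varepsilon)\mid Z\}\ge c$ for a small rational $y_0>0$. So any $k\in L^2$ can be given moments $(0,b)$ by subtracting a unique function $c_0(z)+c_1(z)\sin(y_0e)$. This operation is $L^2$-continuous in $(k,b)$, and by (C5) it maps $\mathcal K\times C^r$ into $\mathcal K$. Consequently, any $k\in L^2$ with moments $(0,b)$, $b\in H$, is a limit of members of $\mathcal K$ with moments $(0,b_j)$, where the $b_j\in H$ are polynomials. If $b=0$ we can take $b_j=0$.

*Step 2: constant $p$.* Take a centred polynomial $s(z)$, and $k\in\mathcal K$ with moments $(0,b)$ for a polynomial $b\in H$. Multiply the full-data law by $(1+\xi s)(1+\xi k)$. The regression function becomes $\mu+\xi b$, and $\delta$ stays independent of $(Z,Y)$. Conditions (C1)–(C5) hold uniformly for small $\xi$.

The observed score is $S=s+\delta k$, and $\dot\tau=\chi(b)+v_0E(\mu s)=E(U_0S)$. By Step 1 these scores approximate (2.5). Since $w=0$, each $V_\psi$ is orthogonal to (2.5), so $\varphi_*=\varphi_0$. This proves (i) for constant $p$.

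For (ii), define $P^\circ$ by drawing $(Z,Y)$ from its $P$-law given $\delta=1$, and drawing $\delta$ independently with mean $\pi$. Then $P^\circ\in\mathcal M$. It has the same $\beta$, the same $\Sigma_0$ and the same law of $(\delta,\delta Z,\delta Y)$ as $P$. Apply the preceding result at $P^\circ$.

*Step 3: the orthogonal complement of $\mathcal N$.* Assume (C6) and put $\ell=-\partial_ef(e\mid z)/f(e\mid z)$. Integration by parts gives

$$E(\ell\mid Z)=0,\qquad E(\varepsilon\ell\mid Z)=1,\qquad E\{\psi(\varepsilon)\ell\mid Z\}=m_{\psi'} .$$

Every centred $S\in L^2(O)$ can therefore be written as

$$S=s(Z,\delta)+\delta k(Z,\varepsilon)+\delta b(Z)\ell,\tag{A.2}$$

where $s=E(S\mid Z,\delta)$, $b=E(\varepsilon S\mid Z,\delta=1)$, and $k\in L^2$ has moments $(0,0)$. Define

$$L_{s,k}(e)=E\big[f(e\mid Z)\big\{(\delta-\pi)\big(k(Z,e)+s(Z,\delta)\big)-E(\delta s)\big\}\big].$$

Using $pw=-(p-\pi)/\pi$, we obtain

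$$E(G_aS)=\langle a-\Pi a,b\rangle,\qquad E(V_\psi S)=-\frac1\pi\int\psi(e)L_{s,k}(e)\,de .$$

The term $\delta b\ell$ does not contribute to the second identity, because of the correction $m_{\psi'}\varepsilon$ in (2.4). By uniqueness of Fourier transforms, $S\perp\mathcal N$ if and only if $b\in H$ and $L_{s,k}=0$. In particular, $\varphi_*$ has these two properties.

*Step 4: paths that satisfy (1.2) exactly.* Let $p$ be nonconstant and put $p_0=(p-\pi)/\operatorname{var}p(Z)$, so that $\operatorname{cov}(\delta,p_0(Z))=1$. Take a centred $s(z,\delta)$ that is polynomial in $z$, a function $k\in\mathcal K$ with moments $(0,0)$, and a polynomial $b\in H$.

Multiply the law of $(Z,\delta)$ by $1+\xi s$, and write $\operatorname{cov}_\xi$ for covariance under the new law. Set

$$R_\xi(e)=\operatorname{cov}_\xi\big(\delta,\ f(e\mid Z)\{1+\xi k(Z,e)\}\big),$$

$$f_\xi(e\mid z)=f(e\mid z)\{1+\xi k(z,e)\}-\frac{p_0(z)R_\xi(e)}{\operatorname{cov}_\xi(\delta,p_0(Z))}.$$

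By (1.2), $R_0=0$. By (C6), $R_\xi=\xi L_{s,k}+O(\xi^2f)$ and $|L_{s,k}|\le Cf$. Also $\int R_\xi=\int eR_\xi=0$. Thus $f_\xi(\cdot\mid z)$ is a density with mean zero for small $\xi$. By construction, $\operatorname{cov}_\xi(\delta,f_\xi(e\mid Z))=0$.

Given $(Z,\delta)$, draw the error from $f_\xi$, and use the regression function $\mu+\xi b$. The resulting law satisfies (1.1) and both parts of (1.2). It stays in a bounded class, because $f_\xi(e\mid z)/f(e)$ is bounded below and is bounded in $C^r$.

Uniformly in $(z,e)$, we have $f_\xi(e\mid z)=f(e\mid z)\{1+\xi\tilde k+O(\xi^2)\}$, where

$$\tilde k=k-p_0(z)L_{s,k}(e)/f(e\mid z)$$

is bounded. Bounded Fisher information and continuity of translation in $L^2$ give differentiability in quadratic mean, with score $S=s+\delta\tilde k+\delta b\ell$. The function $\tilde k$ has moments $(0,0)$, so $\dot\tau=E(U_0S)$.

By (C6) and the Cauchy–Schwarz inequality, $(s,k)\mapsto\tilde k$ is $L^2$-continuous. It returns $k$ when $L_{s,k}=0$. Approximate the three components of $\varphi_*$ in (A.2), using Step 1 for $k$. The corresponding scores converge to $\varphi_*$, and (A.1) proves (i). □

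### Proof of Theorem 2

We have $\Sigma_*=\Sigma_0$ exactly when $\varphi_0$ is orthogonal to every $V_\psi$. For $v_0=0$, (2.4) and (2.5) show that $-\pi E(\varphi_0V_\psi)$ is the left side of (2.6). The normal case follows from Stein's identity [18]. This proves (i).

For (ii), put

$$\psi^\perp(e)=\psi(e)-\nu_\psi-eE\{\varepsilon\psi(\varepsilon)\}/\sigma^2,\qquad k_\psi=E(\psi^\perp)'(\varepsilon).$$

Independence gives $V_\psi=\delta w\{\psi^\perp(\varepsilon)-k_\psi\varepsilon\}$. Hence

$$\inf_aE(U_0+G_a+V_\psi)^2=v_0^2\operatorname{var}\mu+\sigma^2\|\rho-k_\psi\Pi w\|^2+\|w\|^2E(\psi^\perp)^2.\tag{A.3}$$

Huber's characterization [7, Theorem 4.2] gives $I=\sup E(2\phi'-\phi^2)(\varepsilon)$ over compactly supported $C^1$ functions $\phi$. Each such $\phi$, together with its derivative, is a bounded pointwise limit of members of $\Psi$: periodize and take Fejér means. Conversely, if $I<\infty$, integration by parts gives $E(2\phi'-\phi^2)\le I$ for every $\phi$ that is a member of $\Psi$ plus a linear function. So the supremum over this last class is also $I$.

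Write $\phi=\psi^\perp+c_0+c_1e$ and maximize over $c_0$ and $c_1$. This yields

$$\sup_{\psi\in\Psi}\{2k_\psi-E(\psi^\perp)^2\}=I-\sigma^{-2}=\Delta/\sigma^2 .$$

If $\Delta=0$, every $k_\psi$ vanishes and there is no gain. Otherwise, by homogeneity, the infimum of $E(\psi^\perp)^2$ subject to $k_\psi=k$ is $k^2\sigma^2/\Delta$. Substituting in (A.3) and minimizing over $k$ gives (2.7).

Finally, $\langle1/p,b\rangle=Eb(Z)$ for $b\in H$, so

$$\Pi w+1/\pi=1/q+\bar u^TA^{-1}u.$$

Together with $\langle w,1\rangle=0$ and $\langle w,u\rangle=\bar u$, this gives the stated norms and the formulas for $\beta$ and $\theta$. □

### Proof of Theorem 3

Let $W_{ij}=\delta_jK\{(T_j-T_i)/h\}/\sum_k\delta_kK\{(T_k-T_i)/h\}$, with $h=n^{-1/5}$. Put

$$\tilde X_i=X_i-\sum_jW_{ij}X_j,\qquad \tilde\varepsilon_i=\varepsilon_i-\sum_jW_{ij}\varepsilon_j,\qquad r_i=g(T_i)-\sum_jW_{ij}g(T_j).$$

With $\hat p_i$ the kernel propensity estimate and $\hat\beta_{\rm C}$ the complete-case estimator of [22], their auxiliary variable (2.7) is

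$$\eta_i=\frac{\delta_i}{\hat p_i}\tilde X_i(r_i+\tilde\varepsilon_i)+\Big(1-\frac{\delta_i}{\hat p_i}\Big)\tilde X_i^2(\hat\beta_{\rm C}-\beta).$$

Here $q=1/2$ and $u=x-2\zeta(t)/3$. Among complete cases $T$ is uniform, and $g$ vanishes near the endpoints. Write $K_2=\int y^2K(y)\,dy$. Bernstein's inequality and Taylor's theorem give, uniformly in $i$,

$$\hat p_i=p(Z_i)+o_P(1),\qquad \tilde X_i=u(Z_i)+o_P(1),\qquad r_i=-\tfrac12K_2h^2\zeta''(T_i)+o_P(h^2).$$

For the last relation, the random part of $r_i$ is $O_P\{h(\log n/nh)^{1/2}\}$.

The column sums of $(W_{ij})$ are uniformly $O_P(1)$. Therefore an average of the $\tilde\varepsilon_i$, with bounded coefficients determined by the $(Z_j,\delta_j)$, is $O_P(n^{-1/2})=o_P(h^2)$. Since $E(\delta u\mid T)=0$, it follows that

$$\hat\beta_{\rm C}-\beta=\frac{\sum\delta_i\tilde X_i(r_i+\tilde\varepsilon_i)}{\sum\delta_i\tilde X_i^2}=o_P(h^2).$$

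On the other hand, $E(\delta u/p\mid T)=-2\zeta(T)/3$. Hence

$$\frac1{nh^2}\sum_i\eta_i\xrightarrow{P}\frac{K_2}3\int\zeta\zeta''=-\frac{K_2}3\int(\zeta')^2<0 .$$

The claim about the estimator follows from $\hat\beta_{\rm I}-\beta=\sum\eta_i/\sum\tilde X_i^2$.

We also have $n^{-1}\sum\eta_i^2=O_P(1)$ and $\max|\eta_i|=o_P(\sqrt n)$. By Jensen's inequality, with probability tending to one,

$$\hat R_{\rm I}(\beta)\ge2\sum_i\log(1-\eta_i/\sqrt n)\ge-\frac2{\sqrt n}\sum_i\eta_i-\frac2n\sum_i\eta_i^2 .$$

The right side is positive and of order $n^{1/10}$. □

### Proof of Theorem 4

All bounds before the last paragraph are uniform over a bounded class. Put $U=(U_0,W^T)^T$ and $\hat U=(\hat Y^0-\tau,\hat W^T)^T$. Let $E'$ be expectation over a new observation, given the training half, and let $\hat b=\hat\mu-\mu\in H$. Then

$$E'(\hat Y^0-\tau)=\langle\rho-\hat\rho,\hat b\rangle,\qquad E'\hat G_a=\langle\widehat{\Pi a}-\Pi a,\hat b\rangle .$$

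Expand $\psi(\varepsilon-\hat b)$ to second order and use $E(pm_\psi)=\pi\nu_\psi$, which follows from (1.2). This gives

$$
\begin{aligned}
E'\hat V_\psi={}&E'\{(p/\hat p-1)(m_\psi-\hat m_\psi)\}+(1-\pi/\hat\pi)(\nu_\psi-\hat\nu_\psi)\\
&+E'\big[p\hat w\{(\hat m_{\psi'}-m_{\psi'})\hat b+O(\kappa^2\hat b^2)\}\big].
\end{aligned}
$$

Each term is a product of two estimation errors. Lemma 2 gives $|E'\hat U|=O_P(n^{-1/2-c})$ and $E'|\hat U-U|^2=O_P(n^{-c})$. The conditional Chebyshev and Markov inequalities, applied in each half, yield

$$\frac1{\sqrt n}\sum_i(\hat U_i-U_i)=O_P(n^{-c}),\qquad \frac1n\sum_i|\hat U_i-U_i|^2=O_P(n^{-c}).\tag{A.4}$$

Put $\Omega=E(WW^T)$ and

$$c_n=(\Omega+\kappa^{-1}{\rm Id})^{-1}E(WU_0),\qquad \varphi_n=U_0-c_n^TW,\qquad s_n^2=E\varphi_n^2 .$$

Since $E|U|^4\le n^{o(1)}$, (A.4) shows that the sample covariance of the $\hat U_i$ is within $O_P(n^{-c})$ of $E(UU^T)$. The regularized inverses have norm at most $\kappa$. Hence $|\hat c-c_n|=O_P(n^{-c})$ and $|c_n|\le n^{o(1)}$. Both bounds in (A.4) therefore hold for the differences $\hat Y_i-\tau-\varphi_n(O_i)$.

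The ridge term prevents $s_n$ from decreasing too fast. In passing from $U_0$ to $\varphi_n$, the component along a principal component of $W$ with variance $\lambda$ is multiplied by $(1+\kappa\lambda)^{-1}$. The component orthogonal to $W$ is unchanged. Also $EU_0^2\ge c\|\rho\|^2$, which is bounded away from zero because $(v,v_0)\ne0$ is fixed. Thus

$$s_n\ge(EU_0^2)^{1/2}/(1+\kappa\operatorname{tr}\Omega)\ge n^{-o(1)} .$$

It follows that $E\varphi_n^4/s_n^4\le n^{o(1)}$. Lyapunov's theorem and the preceding bounds give

$$\frac{\sum_i(\hat Y_i-\tau)}{s_n\sqrt n}\xrightarrow{D}N(0,1),\qquad \frac{\sum_i(\hat Y_i-\tau)^2}{ns_n^2}\xrightarrow{P}1,\qquad \frac{\max_i|\hat Y_i-\tau|}{s_n\sqrt n}\xrightarrow{P}0 .$$

Under these three relations, Owen's expansion of the Lagrange multiplier [12] gives $\hat l(\hat\tau+xs_n/\sqrt n)=x^2+o_P(1)$, uniformly for bounded $x$. This proves the chi-squared limit. Since $\hat l$ is convex, it also gives $\sqrt n|C_n|=2z_{1-\alpha/2}s_n\{1+o_P(1)\}$.

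Now fix $P$. The vector $c_n$ minimizes $E(U_0-c^TW)^2+|c|^2/\kappa$, and finite combinations of the $G_{a_j}$ and $V_{\psi_j}$ are dense in $\mathcal N$. Comparison with any fixed combination shows that $s_n^2\to\Sigma_*$. Because $\varphi_n-\varphi_*\in\mathcal N$, we get $E(\varphi_n-\varphi_*)^2=s_n^2-\Sigma_*\to0$. The remaining claims follow. □

### Proof of Theorem 5

*Coverage.* We use the relative deviation inequality for a Vapnik–Chervonenkis (VC) class of events [1, Theorem 5.1]. With probability tending to one, uniformly over laws, every $B$ in a class of bounded VC dimension satisfies

$$\Big|\sum_i1_B(O_i)-nP(B)\Big|\le C\big[\{nP(B)\log n\}^{1/2}+\log n\big].\tag{A.5}$$

The same bound holds for the centred sums of $w1_B$. To see this, apply (A.5) to the events $B\cap\{\pm w>y\}$ and integrate over $y>0$.

Take $B=\{\delta=1,\varepsilon\in J\}$. Then $E(w1_B)=0$ by (2.2), and (A.5) gives $nP(B)\le2N+C\log n$. By Lemma 2,

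$$\|\hat w-w\|_\infty=o_P(n^{-1/4}),\qquad \|\hat\mu-\mu\|_\infty=o_P(\omega_n).$$

Hence $\mu$ satisfies (4.1) and belongs to $\mathcal R_n$, with probability tending to one.

From now on write $\omega=\omega_n$, and let $f_-\ne f_+$ be the one-sided limits of the density at $e_0$. With probability tending to one, every difference $b=\tilde\mu-\mu$, $\tilde\mu\in\mathcal R_n$, belongs to

$$\mathcal B_n=\{x^Tc+\gamma(t):\ \|x^Tc+\gamma\|_\infty\le2\omega,\ \|\gamma''\|_\infty\le2\log n\}.$$

*Part (i).* Define the trapezoidal function

$$\psi_n(e)=\int_2^31(|e-e_0|\le y\omega)\,dy.$$

For $b\in\mathcal B_n$, only observations with $|\varepsilon_i-e_0|\le5\omega$ contribute to $\psi_n(\varepsilon_i-b(Z_i))$. Their number $M$ has expectation $O(n\omega)$. Average (4.1) over the intervals $[e_0-y\omega,e_0+y\omega]$ and replace $\hat w$ by $w$. Uniformly over $\mathcal R_n$,

$$\sum_i\delta_iw(Z_i)\psi_n(\varepsilon_i-b(Z_i))=O_P\{n^{3/4}\omega+(n\omega)^{1/2}\log n\}=o_P(n^{2/5}).\tag{A.6}$$

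The function $\psi_n$ equals one within $2\omega$ of $e_0$, and $|b|\le2\omega$. Therefore

$$E\{\psi_n(\varepsilon-b(Z))\mid Z\}=\tfrac52\omega(f_++f_-)+(f_+-f_-)b(Z)+O(\omega^2).$$

When $q$ is constant, $w$ is orthogonal to all functions of $t$, so $\langle w,b\rangle=\bar u^Tc$. For fixed $b$, the sum in (A.6) thus has expectation

$$n(f_+-f_-)\bar u^Tc+O(n\omega^2).\tag{A.7}$$

It remains to bound the centred sum uniformly over $\mathcal B_n$. After symmetrization, it is conditionally sub-Gaussian for the metric $CM^{1/2}\omega^{-1}\|b-\tilde b\|_\infty$. The supremum-norm entropy of $\mathcal B_n$ at radius $\eta$ is at most $C(\log n/\eta)^{1/2}$ [20, Theorem 2.7.1]. By Dudley's inequality [20, Corollary 2.2.8], the expected supremum is at most

$$C(n\omega)^{1/2}\Big\{1+\frac1\omega\int_0^{4\omega}(\log n/\eta)^{1/4}d\eta\Big\}=O\{n^{2/5}(\log n)^{3/4}\}.$$

Combining this with (A.6) and (A.7), where $c=\tilde\beta-\beta$, proves (i).

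*Part (ii).* For nonconstant $b\in H_0\cap\mathcal B_n$, write $b=c_0+\lambda b_1$, where $\lambda=\operatorname{osc}(b)/2\le2\omega$, $\max b_1=1$ and $\min b_1=-1$. For $y\in[-1,1]$, take

$$J=e_0-c_0+\lambda[-1,y],\qquad B=\{\delta=1,\ \varepsilon-b(Z)\in J\}.$$

These events form a VC class, and $P(B)\le C\lambda$. Moreover,

$$P(\varepsilon-b(Z)\in J\mid Z)=\lambda\{f_-(y+1)+(f_+-f_-)(b_1(Z)+y)_+\}+O(\lambda^2).$$

Hence

$$E(w1_B)=\lambda(f_+-f_-)\langle w,(b_1+y)_+\rangle+O(\lambda^2).$$

If the inner product vanished for every $y\in[-1,1]$, then $b_1(Z)$ would have the same law conditionally on $\delta=1$ as unconditionally. This is excluded by assumption. The possible $b_1$ form a compact set, so $\max_y|\langle w,(b_1+y)_+\rangle|\ge c$ uniformly in $b_1$.

Choose a maximizing $y$. By (4.1) and (A.5), with probability tending to one, every member of $\mathcal R_n\cap H_0$ satisfies

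$$cn\lambda\le C\{n\lambda^2+n^{3/4}\lambda+(n\lambda)^{1/2}\log n+(\log n)^2\}.$$

Since $\lambda\le2\omega\to0$, this implies $n\lambda\le C(\log n)^2$.

Conversely, suppose that $b\in H_0$ is nonconstant and $b(Z)\perp\delta$. Choose $\phi\in\Psi$ with $E\phi(\varepsilon)=0$ and $E\varepsilon\phi(\varepsilon)=1$. Multiply the full-data law by $1+\xi b(Z)\phi(\varepsilon)$. This preserves MAR and the law of $(Z,\delta)$, and it changes the regression function to $\mu+\xi b$.

The conditional law of the new error depends on $Z$ only through $b(Z)$, so that error is independent of $\delta$. The path therefore lies in a bounded class of the submodel, and it has a bounded nonzero score. Choose $z_1,z_2$ with $b(z_1)\ne b(z_2)$. Inequality (A.1), applied to the parameter $\mu(z_1)-\mu(z_2)$, excludes diameter $o_P(n^{-1/2})$.

For a complete-case region, apply the same argument at the law $P^\circ$ from the proof of Theorem 1. Under that law every $b(Z)$ is independent of $\delta$. □

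## References

[1] S. Boucheron, O. Bousquet, G. Lugosi, Theory of classification: a survey of some recent advances, ESAIM Probab. Stat. 9 (2005) 323–375.

[2] F. Bravo, J.C. Escanciano, I. Van Keilegom, Two-step semiparametric empirical likelihood inference, Ann. Statist. 48 (2020) 1–26.

[3] G. Chamberlain, Efficiency bounds for semiparametric regression, Econometrica 60 (1992) 567–596.

[4] V. Chernozhukov, H. Hong, Likelihood estimation and inference in a class of nonregular econometric models, Econometrica 72 (2004) 1445–1480.

[5] Q. Fang, S. Guo, Y. Hong, X. Qiao, On robust empirical likelihood for nonparametric regression with application to regression discontinuity designs, arXiv:2504.01535. (A different failure of the chi-squared limit from that in Theorem 3, for local bias-corrected ratios.)

[6] D.Kh. Fuk, S.V. Nagaev, Probability inequalities for sums of independent random variables, Theory Probab. Appl. 16 (1971) 643–660.

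[7] P.J. Huber, Robust Statistics, Wiley, 1981.

[8] H.L. Koul, U.U. Müller, A. Schick, The transfer principle: a tool for complete case analysis, Ann. Statist. 40 (2012) 3031–3049.

[9] U.U. Müller, A. Schick, Efficiency transfer for regression models with responses missing at random, Bernoulli 23 (2017) 2693–2719.

[10] U.U. Müller, I. Van Keilegom, Efficient parameter estimation in regression with missing responses, Electron. J. Stat. 6 (2012) 1200–1219.

[11] W.K. Newey, Adaptive estimation of regression models via moment restrictions, J. Econometrics 38 (1988) 301–339.

[12] A.B. Owen, Empirical likelihood ratio confidence regions, Ann. Statist. 18 (1990) 90–120.

[13] J. Peters, P. Bühlmann, N. Meinshausen, Causal inference by using invariant prediction: identification and confidence intervals, J. R. Stat. Soc. B 78 (2016) 947–1012.

[14] A. Poirier, Efficient estimation in models with independence restrictions, J. Econometrics 196 (2017) 1–22.

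[15] J.M. Robins, A. Rotnitzky, L.P. Zhao, Estimation of regression coefficients when some regressors are not always observed, J. Amer. Statist. Assoc. 89 (1994) 846–866.

[16] S. Saengkyongam, L. Henckel, N. Pfister, J. Peters, Exploiting independent instruments: identification and distribution generalization, Proc. 39th International Conference on Machine Learning, 2022.

[17] A. Schick, On asymptotically efficient estimation in semiparametric models, Ann. Statist. 14 (1986) 1139–1151.

[18] C.M. Stein, Estimation of the mean of a multivariate normal distribution, Ann. Statist. 9 (1981) 1135–1151.

[19] A.W. van der Vaart, Asymptotic Statistics, Cambridge University Press, 1998.

[20] A.W. van der Vaart, J.A. Wellner, Weak Convergence and Empirical Processes, Springer, 1996.

[21] Q. Wang, O. Linton, W. Härdle, Semiparametric regression analysis with missing response at random, J. Amer. Statist. Assoc. 99 (2004) 334–345.

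[22] L. Xue, D. Xue, Empirical likelihood for semiparametric regression model with missing response data, J. Multivariate Anal. 102 (2011) 723–740.
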